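\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Residual profiles of monotone inclusions: the exact attainable region,
a nonlinear GMRES, and where the worst case stops being linear}
\author{Claude}
\date{Autonomous unpublished manuscript}

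\begin{document}
\maketitle

\begin{abstract}
\noindent
The exact complexity theory of a maximal monotone inclusion $0\in M(x)$,
accessed through its resolvent, concerns one residual at one prescribed step.
We study the whole sequence of residuals and answer three questions.
(i)~\emph{Which} sequences $(\eps_k)$ can an operator at distance $d_0$ from
its zeros force on every deterministic method, at all steps at once? Exactly
those with $\En(\eps)\le d_0^2$, where $\En(\eps)=\sum_k1/m_k$ and the $m_k$
are the slopes of the greatest convex minorant of $k\mapsto\eps_k^{-2}$. Each
such sequence is forced by an explicit skew linear operator. Each other
sequence is beaten, on all nonlinear operators, by an explicit short
recurrence. This solves the minimax problem for every weighted sum of squared
residuals, and for every continuous, nondecreasing, quasiconcave function of
them. (ii)~\emph{Is there a nonlinear GMRES?} There is, if the zero set is
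bounded. It is parameter-free, adds one direction per step by a subspace
search, and coincides with GMRES on affine problems. Its residuals obey the
sum rule $\En\le d_0^2$, and obey it afresh from every iterate. No method with
one evaluation per step satisfies the sum rule exactly, but one does within a
factor two in the residual. (iii)~\emph{Is the worst case always linear?} It
is not. Under a spectral floor $s$ we find the optimal convergence factor for
all affine problems, normal or not, in closed form. It is
$1-\frac{4}{3\sqrt3}s+O(s^2)$, while a nonlinear operator with the same floor
allows nothing better than $1-\frac34s-O(s^2)$.
\end{abstract}

\noindent\textbf{Keywords.} proximal point method, maximal monotone operator,
Halpern iteration, Anderson acceleration, GMRES, minimax complexity, error
bound

\medskip
\noindent\textbf{MSC 2020.} 47H05, 47J25, 65K05, 65F10, 68Q25

\section{Introduction}

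Let $M$ be a maximal monotone operator on a real Hilbert space, with resolvent
$J=(I+M)^{-1}$ and residual $r(y)=J(y)-y$. The proximal point method (PPM)
$y_{k+1}=J(y_k)$ \cite{rock} has worst-case residual of order $d_0/\sqrt k$,
where $d_0$ is the initial distance to the zeros of $M$. Halpern's iteration
achieves
\begin{equation}\label{eq:halpern}
\norm{r(y_K)}\le\frac{d_0}{K+1}
\end{equation}
\cite{lieder,kim}, and Park and Ryu \cite{parkryu} proved that no
deterministic method does better at a prescribed step $K$.

Jia, Shehu and Yao \cite{jsy} observed that the instance which is hardest at
step $K$ also imposes an exact floor at every earlier step:
\begin{equation}\label{eq:jsy}
\norm{r(y_k)}\ge\frac{d_0}{\sqrt{(K+1)(k+1)}},\qquad k\le K.
\end{equation}
For $k\ll K$ this is far below $d_0/(k+1)$. An operator appears to have a
limited budget of difficulty, which it must divide among the steps.

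\begin{quote}
\emph{What is that budget, which methods exhaust it, and can a nonlinear
operator spend it better than a linear one?}
\end{quote}

We identify the budget exactly. The bounds \eqref{eq:halpern} and
\eqref{eq:jsy} turn out to describe one supporting hyperplane and one boundary
point of an infinite-dimensional convex region, and we describe all of them.

\subsection{Contributions}

The central object is the \emph{energy} of a sequence $\eps=(\eps_k)_{k\ge0}$,
\begin{equation}\label{eq:energy}
\En(\eps)=\inf\Big\{\sum_{k\ge0}\frac1{m_k}\ :\
m_k\in(0,\infty],\quad \eps_k^2\le\frac1{m_0+\dots+m_k}\ \text{ for all }k\Big\}.
\end{equation}

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=3em]
\item \textbf{The exact attainable region} (Section~\ref{sec:region}). The
floors $\norm{r(y_k)}\ge\eps_k$, $k\ge0$, can be forced by operators with
$d_0\le D$ if and only if $\En(\eps)\le D^2$ (Theorem~\ref{thm:main}). The
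horizon may be infinite. Nonlinear operators force nothing that skew linear
ones do not.

\item \textbf{An optimal method for every weighted criterion}
(Sections~\ref{sec:upper}--\ref{sec:region}). A guarantee
$\sum_kw_k\norm{r(y_k)}^2\le d_0^2$ is achievable if and only if the recursion
$\tau_0=1$, $\tau_{k+1}=1+\sqrt{\tau_k^2-w_k}$ stays real. The $\tau_k$ are
then the step sizes of a method that achieves it
(Corollary~\ref{cor:weights}). PPM and Halpern's iteration are the two extreme
members of this family. The family contains an exactly minimax method for
every continuous, nondecreasing, quasiconcave criterion
(Corollary~\ref{cor:criteria}).

\item \textbf{A nonlinear GMRES} (Section~\ref{sec:gmres}). Choose each
iterate so that Anderson's least-squares problem is solved by the newest
residual alone. This is possible for every affine $M$, where it gives GMRES,
and for every $M$ whose zero set contains no ray (Theorem~\ref{thm:exist}).
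The residuals then lie in the region of C1, and so does every tail of them
(Theorem~\ref{thm:sumrule}). The step requires a subspace search. With one
evaluation per step the sum rule is unattainable, but it can be met within a
factor two (Proposition~\ref{prop:price}).

\item \textbf{Under a spectral floor, nonlinear problems are strictly harder}
(Section~\ref{sec:floor}). Suppose that $\norm{r(y)}\ge s\norm{y-z}$ for a
zero $z$. We compute the optimal convergence factor over all affine operators
and show that, for small $s$, it cannot be attained on nonlinear ones
(Theorem~\ref{thm:floor}). We do not determine the optimal nonlinear factor.
\end{enumerate}

C2 and C3 supply a nonlinear counterpart of residual polynomials, and C4 gives
the sharp asymptotic rate for non-normal operators. These topics are raised in
open problems (5) and (4) of \cite[Sec.~10]{jsy}.

\subsection{Related work}

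\textbf{Exact complexity.} The last-iterate theory
\cite{lieder,kim,parkryu} has been extended by a study of the many methods
that attain \eqref{eq:halpern} \cite{yoongrimmer} and by lower bounds for
higher-order oracles \cite{jangryu}. The floors \eqref{eq:jsy} are the closest
precedent for C1. Our passage from span methods to deterministic methods is
the resisting oracle of Nemirovski and Yudin \cite{ny}, also used in
\cite{parkryu}.

\textbf{Faster than $1/k$ on each instance.} Bo\c t and Nguyen \cite{bot} give
a momentum method with $\norm{r(y_k)}=o(1/k)$ and
$\sum_kk\norm{r(y_k)}^2<\infty$. Schemes with a moving anchor appear in
\cite{alcala,yuan}. Our Algorithm~1 is of this kind, and the sufficiency of
such schemes for a summable bound is not new. What we add are the exact
inequalities for arbitrary weights, and the proof that no others can be
guaranteed.

\textbf{GMRES and subspace search.} Full-memory Anderson acceleration is
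essentially GMRES on linear problems \cite{saad,walker}. Any nonincreasing
GMRES curve occurs for some matrix \cite{gps}. The energy is the constraint
that appears once the matrix is monotone and the size of the solution is
prescribed. The method usually called nonlinear GMRES \cite{washio} minimizes
a linearized residual, and differs from ours, which imposes orthogonality on
true residuals. In convex minimization, Drori and Taylor \cite{dt} showed that
one subspace-search method inherits the guarantees of a whole family of
fixed-step methods; C3 is in that spirit.

\textbf{Linear rates.} Restarted Halpern iteration converges linearly under an
error bound \cite{luyang}. Rates of polynomial methods are governed by Green's
functions \cite{dtt}, a principle applied to games in \cite{azizian}. The
affine half of C4 combines it with a theorem of Badea, Beckermann and Crouzeix
\cite{bbc}.

\subsection{Notation}

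$\Hh$ is a real Hilbert space, infinite-dimensional in all lower bounds. We
assume that $Z=M^{-1}(0)$ is nonempty and put $d(y)=\dist(y,Z)$, $d_0=d(y_0)$,
$x_k=J(y_k)$ and $r_k=x_k-y_k$. By Minty's theorem, the reflections $R=2J-I$
are exactly the nonexpansive maps of $\Hh$. We call $M$ \emph{affine} if $R$
is affine, and \emph{skew} if $R$ is an affine isometry. Monotonicity reads
\begin{equation}\label{eq:mono}
\inner{r_j-r_k}{x_j-x_k}\le0,\qquad \inner{r_k}{z-x_k}\ge0\quad(z\in Z),
\end{equation}
or, equivalently, for arbitrary points,
\begin{equation}\label{eq:firm}
\inner{r(y)-r(y')}{y-y'}\le-\norm{r(y)-r(y')}^2 .
\end{equation}
Throughout, $1/\infty=0$.

\section{Methods, profiles and energy}\label{sec:energy}

\begin{definition}[Methods]
At step $k\ge0$ a method produces an iterate $y_k$ and a query $v_k$, with
$v_0=y_0$, and then receives $J(v_k)$. It is \emph{deterministic} if $y_k$ and
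$v_k$ are functions of $y_0$ and the first $k$ answers. It is a \emph{span
method} if $y_k,v_k\in y_0+\spn\{r(v_j):j<k\}$; here the coefficients may
depend on anything, including $M$.
\end{definition}

The class $\mathcal A_\infty$ of \cite{jsy} consists of span methods.

\begin{definition}[Profiles, strings and weights]
A \emph{profile} is a sequence $\eps_k\ge0$; finite sequences are padded with
zeros. A \emph{string} is a sequence of masses $m_k\in(0,\infty]$ in which an
infinite mass is followed only by infinite masses. We write
\[
t_k=m_0+\dots+m_k,\qquad \Lambda(m)=\sum_k1/m_k,
\]
and say that $m$ \emph{supports} $\eps$ if $\eps_k^2\le1/t_k$ for all $k$.
Weights $w_k\ge0$ are \emph{admissible} if all radicands in
\begin{equation}\label{eq:tau}
\tau_0=1,\qquad \tau_{k+1}=1+\sqrt{\tau_k^2-w_k}
\end{equation}
are nonnegative.
\end{definition}

Thus $\En(\eps)$ is the infimum of $\Lambda(m)$ over strings supporting
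$\eps$. Strings will produce hard instances and weights will produce methods.
They are dual to each other.

\begin{lemma}[Strings against weights]\label{lem:dual}
\begin{enumerate}[label=(\roman*)]
\item If $w$ is admissible, then $\sum_kw_k/t_k\le\Lambda(m)$ for every
string $m$.
\item If $m_0\le\dots\le m_K<m_{K+1}=\infty$, then the weights
$w_k=t_k^2(m_k^{-2}-m_{k+1}^{-2})$ for $k\le K$, and $w_k=0$ for $k>K$, are
admissible and give equality in (i).
\item If $w\ge0$ is not admissible, then $\sum_kw_k/t_k>\Lambda(m)$ for some
string with finitely many finite masses.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\tau_0^2/t_0=1/m_0$, and by Cauchy--Schwarz
\begin{equation}\label{eq:cs}
\frac{\tau_{k+1}^2}{t_{k+1}}\le\frac{(\tau_{k+1}-1)^2}{t_k}+\frac1{m_{k+1}}
=\frac{\tau_k^2}{t_k}-\frac{w_k}{t_k}+\frac1{m_{k+1}},
\end{equation}
with equality if $\tau_{k+1}-1=t_k/m_{k+1}$. Sum over $k$.

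(ii) The recursion \eqref{eq:tau} is solved by $\tau_k=t_k/m_k$ for $k\le K$
and $\tau_{K+1}=1$. So \eqref{eq:cs} is an equality for every $k\le K$.

(iii) Let $K$ be the first index with $w_K>\tau_K^2$. It suffices to prove the
claim for $(1-\delta)w$. For small $\delta>0$ the recursion for these weights
still fails first at $K$, and its earlier radicands are positive. We may
therefore assume $\tau_1,\dots,\tau_K>1$. Put $m_0=1$,
$m_{k+1}=t_k/(\tau_{k+1}-1)$ for $k<K$, and $m_{K+1}=\infty$. Equality in
\eqref{eq:cs} gives $\sum_{k<K}w_k/t_k+\tau_K^2/t_K=\Lambda(m)$, and
$w_K>\tau_K^2$.
\end{proof}

\begin{proposition}[Computing the energy]\label{prop:energy}
For every profile,
\begin{equation}\label{eq:duality}
\En(\eps)=\sup\Big\{\sum_kw_k\eps_k^2:\ w\text{ admissible and finitely
supported}\Big\},
\end{equation}
and the infimum defining $\En(\eps)$ is attained when it is finite. Suppose
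that $\eps_K$ is the last nonzero entry. Let $t$ be the greatest convex
minorant on $\{-1,0,\dots,K\}$ of $T_{-1}=0$, $T_k=\eps_k^{-2}$. Then a
minimizing string is $m_k=t_k-t_{k-1}$ for $k\le K$, $m_{K+1}=\infty$, and
\begin{equation}\label{eq:contact}
t_k=\eps_k^{-2}\quad\text{whenever }m_k<m_{k+1}.
\end{equation}
\end{proposition}
\begin{proof}
Let $S$ be the supremum in \eqref{eq:duality}. Lemma~\ref{lem:dual}(i) gives
$S\le\En(\eps)$.

In the finitely supported case, the slopes $m_k$ are nondecreasing and
$m_0=\min_{k\ge0}T_k/(k+1)>0$. The string supports $\eps$. The minorant
touches $T$ at its corners and at its endpoints, which is \eqref{eq:contact}.
The weights of Lemma~\ref{lem:dual}(ii) vanish unless $m_k<m_{k+1}$, so
$\sum_kw_k\eps_k^2=\sum_kw_k/t_k=\Lambda(m)$. Hence $S=\En(\eps)=\Lambda(m)$.

In general, assume $S<\infty$ and let $m^{(K)}$ be the string just constructed
for $(\eps_0,\dots,\eps_K)$. Then $\Lambda(m^{(K)})\le S$. Along a
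subsequence, $1/m_k^{(K)}$ converges for every $k$. The limit is a
nondecreasing string that supports $\eps$, and it has $\Lambda\le S$ by
Fatou's lemma.
\end{proof}

By \eqref{eq:duality}, the energy of a profile is the supremum of the energies
of its truncations. For monotone profiles it has a simple approximation.

\begin{lemma}[Nonincreasing profiles]\label{lem:hardy}
If $\eps$ is nonincreasing, then
\[
\tfrac14\sum_k(2k+3)\eps_k^2\ \le\ \En(\eps)\ \le\ \sum_k(2k+1)\eps_k^2 .
\]
\end{lemma}
\begin{proof}
The weights $w_k=(2k+3)/4$ are admissible, with $\tau_k=1+k/2$. This gives the
left inequality. For the right one, assume the sum is finite and put
$1/m_k=(k+1)\eps_k^2+\sum_{j>k}\eps_j^2$. Then
$1/m_k-1/m_{k+1}=(k+1)(\eps_k^2-\eps_{k+1}^2)\ge0$, so
$t_k\le(k+1)m_k\le\eps_k^{-2}$. Finally $\Lambda(m)=\sum_k(2k+1)\eps_k^2$.
\end{proof}

\section{A method for every admissible weight sequence}\label{sec:upper}

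\begin{quote}
\textbf{Algorithm 1.} Input: $y_0$ and admissible weights $w$, with $\tau_k$
given by \eqref{eq:tau}. Set $c_0=x_0$, and for $k\ge0$
\[
y_{k+1}=x_k+\frac{c_k-x_k}{\tau_{k+1}},\qquad
c_{k+1}=c_k+\tau_{k+1}r_{k+1}-(\tau_{k+1}-1)r_k .
\]
\end{quote}

This is a deterministic span method with $v_k=y_k$ and constant memory. For
$w\equiv1$ we have $\tau_k=1$ and $c_k=x_k$, which is PPM. For $w\equiv0$ we
have $\tau_k=k+1$ and $c_k=y_0+(k+1)r_k$, which is Halpern's iteration
$y_{k+1}=(y_0+(k+1)Ry_k)/(k+2)$.

\begin{theorem}[Weighted residual inequality]\label{thm:upper}
For every maximal monotone $M$ and every $K$, Algorithm~1 satisfies
\[
\sum_{k<K}w_k\norm{r_k}^2+\tau_K^2\norm{r_K}^2\le d_0^2 .
\]
In particular $\sum_{k\ge0}w_k\norm{r_k}^2\le d_0^2$.
\end{theorem}
\begin{proof}
Fix $z\in Z$ and put
\[
V_k(\sigma)=\norm{c_k-z}^2+\sigma^2\norm{r_k}^2+2\sigma\inner{r_k}{z-x_k}.
\]
Then $V_0(1)=\norm{x_0-r_0-z}^2=\norm{y_0-z}^2$. Write $\tau=\tau_{k+1}$ and
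$\sigma=\tau-1$, so that $0\le\sigma\le\tau_k$ and $\tau_k^2-\sigma^2=w_k$. By
\eqref{eq:mono},
\begin{equation}\label{eq:spend}
V_k(\tau_k)\ge V_k(\sigma)+w_k\norm{r_k}^2 .
\end{equation}
Let $u=y_{k+1}-x_k$ and $p=\tau r_{k+1}-\sigma r_k$. Then $c_k=x_k+\tau u$,
$c_{k+1}=c_k+p$ and $x_{k+1}=x_k+u+r_{k+1}$. The terms containing $z$ cancel
in the following difference:
\begin{align*}
V_{k+1}(\tau)-V_k(\sigma)
&=2\tau\inner pu+\norm p^2+\tau^2\norm{r_{k+1}}^2-\sigma^2\norm{r_k}^2
-2\tau\inner{r_{k+1}}{u+r_{k+1}}\\
&=2\tau\sigma\inner{r_{k+1}-r_k}{u+r_{k+1}}
=2\tau\sigma\inner{r_{k+1}-r_k}{x_{k+1}-x_k}\le0 .
\end{align*}
With \eqref{eq:spend} this gives
$V_{k+1}(\tau_{k+1})+w_k\norm{r_k}^2\le V_k(\tau_k)$. Sum over $k<K$, use
$V_K(\tau_K)\ge\tau_K^2\norm{r_K}^2$, and minimize over $z$. The last claim
follows from $w_K\le\tau_K^2$.
\end{proof}

\begin{remark}[Averaged reflections are not a substitute]
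On affine problems Halpern's iterate equals
$\hat y=\frac1{K+1}\sum_{j\le K}R^jy_0$. Theorem~3.1 of \cite{jsy} asserts
\eqref{eq:halpern} for $\hat y$ and every $M$. Its proof uses linearity of
$R$, and the assertion is false in general. Take orthonormal vectors
$e,e_0,e_1,\dots$ and the shift $Se_j=e_{j+1}$. Let $q^2=K/(K+1)$,
$u_j=q^je_j$, $y_0=u_0$ and $\delta=1/(4\sqrt{K+1})$. Define
\[
Ru_j=qSu_j\quad(j\le K),\qquad R\hat y=qS\hat y+\delta e,\qquad Re=e .
\]
Since $\norm{\hat y-u_j}\ge q^K/2$ and $q^{2K}\ge1/4$, we have
$\delta^2\le(1-q^2)\norm{\hat y-u_j}^2$. So these data are nonexpansive, and
they extend to $\Hh$ by Kirszbraun's theorem. Here $d_0\le\sqrt2$ and
$\norm{r(\hat y)}\ge\delta/2\ge d_0/(12\sqrt{K+1})$. The minimax value stated
in \cite{jsy} is unaffected, because Halpern's iteration attains it.
\end{remark}

\section{An extremal instance for every string}\label{sec:lower}

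\begin{definition}[The instance of a string]\label{def:instance}
Let $\Lambda(m)<\infty$, let $n\le\infty$ be the number of finite masses, and
put $a_j=\sqrt{m_j}$. On the Hilbert space with orthonormal basis
$(e_j)_{0\le j<n}$ define
\[
z=\sum_j\frac{e_j}{a_j},\qquad
F_{jk}=\begin{cases}a_k/a_j,&j>k,\\0,&j=k,\\-a_j/a_k,&j<k.\end{cases}
\]
The matrix $F$ is skew-symmetric, and its columns are square-summable. For
finitely supported $\rho$ put
\begin{equation}\label{eq:Y}
Y(\rho)=z-(I+F)\rho,\qquad R\big(Y(\rho)\big)=z+(I-F)\rho .
\end{equation}
The starting point is $y_0=0$. We write $E_k=\spn\{e_j:j<k\}$.
\end{definition}

\begin{lemma}[Exact floors]\label{lem:floors}
Formula \eqref{eq:Y} determines a skew instance with $d_0^2\le\Lambda(m)$. For
each $k<n$ its residual map is an affine bijection from $E_k$ onto
\[
\Pi_k=\Big\{\rho\in E_{k+1}:\ \sum_{j\le k}a_j\rho_j=1\Big\},
\]
and this bijection depends only on $m_0,\dots,m_k$. Consequently
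$\min_{y\in E_k}\norm{r(y)}^2=1/t_k$, with a unique minimizer.
\end{lemma}
\begin{proof}
Skew-symmetry gives $\norm{(I\pm F)\rho}^2=\norm\rho^2+\norm{F\rho}^2$. So $Y$
is injective and $R$ is an affine isometry on its range, with $Rz=z$ and
$r(Y(\rho))=\rho$. For $\rho\in\Pi_k$ and $j\ge k$,
\[
Y(\rho)_j=\frac1{a_j}\Big(1-\sum_{i\le k}a_i\rho_i\Big)=0 .
\]
The other coordinates of $Y(\rho)$ involve only $a_0,\dots,a_k$. Thus $Y$ maps
the $k$-dimensional affine space $\Pi_k$ injectively into $E_k$, hence onto
it. If $n=\infty$, the range of $Y$ is therefore dense and $R$ extends by
continuity. If $n<\infty$, $Y$ is onto. Finally $\norm z^2=\Lambda(m)$, and
the point of least norm in $\Pi_k$ is $t_k^{-1}\sum_{j\le k}a_je_j$.
\end{proof}

\begin{theorem}[Simultaneous lower bounds]\label{thm:lower}
Let $\Lambda(m)<\infty$. There is one skew instance with
$d_0^2\le\Lambda(m)$ on which every span method satisfies
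$\norm{r_k}^2\ge1/t_k$ for all $k$. For every deterministic method there is a
skew instance with the same properties.
\end{theorem}
\begin{proof}
Translate so that $y_0=0$. Realize the $e_j$ as orthonormal vectors in $\Hh$,
and let $P$ project onto their closed span. Extend $R$ by the identity on the
orthogonal complement, so that $r(y)=r(Py)$. For a span method,
Lemma~\ref{lem:floors} and induction give $y_k,v_k\in E_k$ for $k<n$, and the
bound follows. For $k\ge n$ there is nothing to prove.

For a deterministic method, choose the basis while the method runs. Once $y_k$
and $v_k$ are known, take a unit vector $e_k$ orthogonal to
$e_0,\dots,e_{k-1}$ and to all $y_j,v_j$ with $j\le k$. Answer with the
residual of the projection of $v_k$ onto $E_k$, which involves only
$e_0,\dots,e_k$. In the completed instance $Py_k,Pv_k\in E_k$ for all $k<n$.
So every answer was correct, and Lemma~\ref{lem:floors} applies.
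\end{proof}

The equal masses $m_0=\dots=m_K=K+1$ give back \eqref{eq:jsy}.

\section{The exact attainable region}\label{sec:region}

\begin{theorem}[Which profiles can be forced]\label{thm:main}
Let $\eps$ be a profile and $D>0$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\En(\eps)\le D^2$. Then a single skew instance with $d_0\le D$
forces $\norm{r_k}\ge\eps_k$, for all $k$, on every span method. For every
deterministic method some skew instance with $d_0\le D$ does the same.
\item Suppose $\En(\eps)>D^2$. Then there are an index $K$ and weights,
depending only on $\eps$ and $D$, with the following property. On every
maximal monotone $M$ with $d_0\le D$, Algorithm~1 achieves
$\norm{r_k}<\eps_k$ for some $k\le K$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), apply Theorem~\ref{thm:lower} to a minimizing string. For (ii),
Proposition~\ref{prop:energy} gives admissible weights supported on some
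$\{0,\dots,K\}$ with $\sum_kw_k\eps_k^2>D^2$. Theorem~\ref{thm:upper} gives
$\sum_kw_k\norm{r_k}^2\le D^2$.
\end{proof}

\subsection{Consequences: the minimax problems}

\begin{corollary}[All weighted guarantees]\label{cor:weights}
Let $w\ge0$. Some deterministic or span method satisfies
$\sum_kw_k\norm{r_k}^2\le d_0^2$ for all maximal monotone $M$ if and only if
$w$ is admissible. In that case Algorithm~1 does.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:upper}, Lemma~\ref{lem:dual}(iii) and
Theorem~\ref{thm:lower}.
\end{proof}

\begin{corollary}[All quasiconcave criteria]\label{cor:criteria}
Let $\Phi:[0,\infty)^{K+1}\to\R$ be continuous, quasiconcave and nondecreasing
in each variable. Then, over deterministic methods or over span methods,
\[
\min_{\mathrm{methods}}\ \sup_{M:\,d_0\le D}\
\Phi\big(\norm{r_0}^2,\dots,\norm{r_K}^2\big)
=\max_{\En(\eps)\le D^2}\Phi\big(\eps_0^2,\dots,\eps_K^2\big).
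\]
The minimum is attained by Algorithm~1 with suitable weights. The value is
unchanged if $M$ is required to be skew.
\end{corollary}
\begin{proof}
Let $C=\{(\eps_k^2)_{k\le K}:\En(\eps)\le D^2\}$. By \eqref{eq:duality} this
set is convex and compact, and it contains a positive vector. Let
$\phi=\max_C\Phi$. Theorem~\ref{thm:main}(i) gives the lower bound $\phi$, on
skew instances.

The set $U=\{\Phi>\phi\}$ is convex, upward closed and disjoint from $C$. If
it is empty we are done. Otherwise separate it from $C$ by a nonzero $w$.
Upward closedness gives $w\ge0$, so we can normalize to
$\inner wb\le D^2\le\inner w{b'}$ for $b\in C$ and $b'\in U$. For any string
with $0<\Lambda(m)<\infty$, the vector $b_k=D^2/(\Lambda(m)t_k)$ lies in $C$.
Hence $w$ is admissible by Lemma~\ref{lem:dual}(iii). The squared residuals
$b$ of Algorithm~1 satisfy $\inner wb\le D^2$. If $b\in U$, then
$(1-\delta)b\in U$ for small $\delta>0$, contradicting the separation.
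\end{proof}

\begin{corollary}[Explicit answers]\label{cor:examples}
\begin{enumerate}[label=(\roman*)]
\item \textbf{Integral test.} A nonincreasing profile can be forced on all
span methods by a single operator with a zero if and only if
$\sum_kk\eps_k^2<\infty$.
\item \textbf{Sustaining the rate $1/k$.} The minimax value of
$\min_{k\le K}(k+1)\norm{r_k}$ over $d_0\le D$ is exactly
\[
D\,\Big(1+\frac13+\dots+\frac1{2K+1}\Big)^{-1/2}.
\]
\item \textbf{Cumulative residual.} The minimax value of
$\sum_{k\le K}\norm{r_k}$ is $(1+o(1))D\sqrt{2\log K}$.
\item \textbf{Two checkpoints.} Let $1\le n_1<n_2$ and $\alpha,\beta>0$ with
$n_1\alpha^2>n_2\beta^2$. The floors $\norm{r_{n_1-1}}\ge\alpha$ and
$\norm{r_{n_2-1}}\ge\beta$ can be forced together if and only if
\[
n_1^2\alpha^2+\frac{(n_2-n_1)^2}{\beta^{-2}-\alpha^{-2}}\le D^2 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:hardy}. For
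(ii), the profile $\eps_k=c/(k+1)$, $k\le K$, has convex $\eps_k^{-2}$ with
slopes $(2k+1)/c^2$. Its energy is therefore $c^2\sum_{k\le K}1/(2k+1)$. The
same profile gives the lower bound in (iii). The upper bound follows by
Cauchy--Schwarz from
\begin{equation}\label{eq:half}
\sum_{k\ge0}(2k+3)\norm{r_k}^2\le4d_0^2,
\end{equation}
which is Theorem~\ref{thm:upper} with $\tau_k=1+k/2$. In (iv) the convex
minorant has two linear pieces, of slopes $\alpha^{-2}/n_1$ and
$(\beta^{-2}-\alpha^{-2})/(n_2-n_1)$.
\end{proof}

\section{A nonlinear GMRES}\label{sec:gmres}

Algorithm~1 must be told which criterion to optimize. On an affine problem
GMRES need not be told, since it minimizes every residual at once. We now show
that its worst-case optimality for all criteria survives nonlinearity.

\begin{definition}[GMRES sequences]\label{def:gmres}
We call $y_0,y_1,\dots$ a \emph{GMRES sequence} for $M$ if, for all $k\ge1$,
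\[
y_k\in y_0+\spn\{r_0,\dots,r_{k-1}\},\qquad
\inner{r_k}{r_j}=\norm{r_k}^2<\norm{r_j}^2\quad(j<k).
\]
The sequence stops when a residual vanishes.
\end{definition}

The equalities say that $r_k$ is the point of least norm in the affine hull of
$r_0,\dots,r_k$. In other words, full-memory Anderson extrapolation cannot
improve the newest residual. Put $H_k=\spn\{r_0,\dots,r_k\}$, and let $P_k$ be
the orthogonal projection onto $H_k$. For nonzero residuals put
$p_k=r_k/\norm{r_k}^2$. The definition gives
\begin{equation}\label{eq:gram}
\inner{p_j}{p_k}=\norm{r_{\min(j,k)}}^{-2},\qquad P_kp_{k+1}=p_k .
\end{equation}
The increments $p_{k+1}-p_k$ are thus orthogonal and nonzero. So the nonzero
residuals are linearly independent, and in $\R^N$ the sequence reaches a zero
of $M$ within $N$ steps.

\subsection{Existence}

\begin{theorem}[Existence]\label{thm:exist}
Suppose that $M$ is affine, or that $Z$ contains no ray. Then every finite
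GMRES sequence whose last residual is nonzero can be extended. For affine $M$
the iterates are those of GMRES.
\end{theorem}
\begin{proof}
Let $y_0,\dots,y_k$ be given, with $r_k\ne0$, and fix $z\in Z$.

\emph{Affine case.} Let $y$ minimize $\norm{r}$ on $y_0+H_k$. This space
contains every $y_j$, so $r(y)\perp r(y)-r_j$. It also contains $x_k$, and
\eqref{eq:firm} gives $\norm{r(x_k)}^2\le\inner{r(x_k)}{r_k}$. Hence
$\norm{r(x_k)}<\norm{r_k}$ unless $r(x_k)=r_k$. In that event $r$ would equal
$r_k$ on the whole line $y_k+\R r_k$, contradicting
$\inner{r(y')}{z-y'}\ge0$. So $y$ extends the sequence.

Conversely, in any GMRES sequence $H_{k-1}$ lies in the $k$th Krylov space and
has dimension $k$, so the two coincide. The residuals $r_0,\dots,r_k$ are
affinely independent. They therefore span the image of $y_0+H_{k-1}$ under
$r$, and $y_k$ is the unique minimizer of $\norm r$ on that space.

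\emph{No ray, step 1.} For a unit vector $u\in H_k$, the function
$f_u(\lambda)=\inner{r(y_k+\lambda u)}{u}$ is nonincreasing. We claim that it
takes a negative value at some $\lambda>0$. Suppose not. By \eqref{eq:firm}
with $y'=z$,
\[
\norm{r(y_k+\lambda u)}^2\le\inner{r(y_k+\lambda u)}{z-y_k}\qquad(\lambda\ge0),
\]
so $r$ is bounded on the ray. Apply \eqref{eq:firm} to $y_k+\lambda u$ and an
arbitrary $y'$, divide by $\lambda$, and let $\lambda\to\infty$. This gives
$\inner{r(y')}u\ge0$. For $y'=z+\lambda u$ we then obtain
$\norm{r(y')}^2\le-\lambda\inner{r(y')}u\le0$. So $Z$ contains a ray, a
contradiction.

By compactness of the unit sphere of $H_k$, some $\lambda_*>0$ has
$f_u(\lambda_*)<0$ for all $u$. For $0\le\theta<1$,
\[
\inner{r(y_k+\lambda_*u)-\theta r_k}{u}
=f_u(\lambda_*)-\theta f_u(0)\le(1-\theta)f_u(\lambda_*)<0 .
\]
Brouwer's theorem now gives a point $\eta(\theta)\in y_k+H_k$ with
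$P_kr(\eta(\theta))=\theta r_k$. Put $\eta(1)=y_k$.

\emph{Step 2.} Write $\rho(\theta)=r(\eta(\theta))$ and
$\ell(\theta)=\inner{r_k}{\eta(\theta)-y_k}$. By \eqref{eq:firm},
\begin{equation}\label{eq:holder}
\norm{\rho(\theta)-\rho(\theta')}^2\le
(\theta'-\theta)\big(\ell(\theta)-\ell(\theta')\big).
\end{equation}
So $\ell$ is nonincreasing on $[0,1]$, hence bounded, and $\rho$ is
continuous. Letting $\theta'\uparrow1$ in \eqref{eq:holder} gives
\[
\norm{\rho(\theta)-r_k}^2\le(1-\theta)\big(\ell(\theta)-\ell(1^-)\big)
=o(1-\theta)\qquad(\theta\uparrow1).
\]
Consider the continuous function
\[
\chi(\theta)=\norm{\rho(\theta)}^2-\theta\norm{r_k}^2
=\norm{\rho(\theta)-r_k}^2-(1-\theta)\norm{r_k}^2 .
\]
It is nonnegative at $0$ and negative just below $1$, so it has a zero
$\theta\in[0,1)$. For this $\theta$ and $j\le k$,
\[
\inner{\rho(\theta)}{r_j}=\theta\inner{r_k}{r_j}=\theta\norm{r_k}^2
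=\norm{\rho(\theta)}^2<\norm{r_k}^2 .
\]
Take $y_{k+1}=\eta(\theta)$.
\end{proof}

\subsection{The sum rule}

\begin{theorem}[Sum rule]\label{thm:sumrule}
Every GMRES sequence of every maximal monotone $M$ satisfies
\[
\En\big(\norm{r_j},\norm{r_{j+1}},\norm{r_{j+2}},\dots\big)\le d(y_j)^2
\qquad\text{for all }j\ge0 .
\]
In particular $\norm{r_k}\le d(y_j)/(k-j+1)$ for all $j\le k$.
\end{theorem}
\begin{proof}
Suppose $r_{k+1}\neq0$, and let $u=y_{k+1}-x_k\in H_k$. We have
$\inner{r_{k+1}-r_k}{r_{k+1}}=0$ and $P_kr_{k+1}=\theta r_k$ with $\theta<1$.
So \eqref{eq:mono} gives
\[
0\ge\inner{r_{k+1}-r_k}{u+r_{k+1}}=(\theta-1)\inner{r_k}u,
\]
that is, $\inner{p_k}u\ge0$. For $j\le k$ we have $y_{k+1}-y_j\in H_k$. Hence,
by \eqref{eq:gram},
\[
\inner{p_{k+1}}{x_{k+1}-y_j}=1+\inner{p_k}{y_{k+1}-y_j}
\ge1+\inner{p_k}{x_k-y_j}.
\]
Since $\inner{p_j}{x_j-y_j}=1$, induction and \eqref{eq:mono} yield
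\begin{equation}\label{eq:cuts}
\inner{p_k}{z-y_j}\ge k-j+1\qquad(z\in Z,\ k\ge j,\ r_k\ne0).
\end{equation}
This already gives the last claim.

Fix $j$ and $K$ with $r_{j+K}\ne0$. Let $m$ be the string of
Proposition~\ref{prop:energy} for $(\norm{r_j},\dots,\norm{r_{j+K}})$. Put
\[
\alpha_i=\frac1{m_i}-\frac1{m_{i+1}}\ge0,\qquad
b=\sum_{i=0}^K\alpha_ip_{j+i}.
\]
By \eqref{eq:contact}, $\alpha_i>0$ implies $\norm{r_{j+i}}^{-2}=t_i$. Then
\eqref{eq:gram} and \eqref{eq:cuts} give
\begin{gather*}
\norm b^2=\sum_{i,l}\alpha_i\alpha_l\,t_{\min(i,l)}
=\sum_{h=0}^Km_h\Big(\sum_{i\ge h}\alpha_i\Big)^2=\Lambda(m),\\
\inner b{z-y_j}\ge\sum_{i=0}^K(i+1)\alpha_i=\Lambda(m).
\end{gather*}
By Cauchy--Schwarz, $\Lambda(m)\le\norm{z-y_j}^2$. Minimize over $z$ and take
the supremum over $K$.
\end{proof}

Together with Lemma~\ref{lem:floors}, this says that, wherever they exist,
GMRES sequences are worst-case optimal for \emph{every} nondecreasing function
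of the residual norms. The comparison is with all schemes that add one
residual direction per step. They also need no restarts.

\begin{corollary}[Linear convergence without restarts]
If $\norm{r(y)}\ge s\,d(y)$ for all $y$, with $0<s\le1$, then every GMRES
sequence satisfies $\norm{r_k}\le e^{1-sk/e}\norm{r_0}$.
\end{corollary}
\begin{proof}
With $\ell=\lfloor e/s\rfloor$, Theorem~\ref{thm:sumrule} gives
$\norm{r_{j+\ell}}\le\norm{r_j}/(s(\ell+1))\le\norm{r_j}/e$ for all $j$. The
residual norms are decreasing, and the bound follows.
\end{proof}

\subsection{One evaluation per step}

For nonlinear $M$, a GMRES step solves an equation in $k$ unknowns and so
takes further evaluations of $J$. Some overhead is unavoidable.

\begin{proposition}[The price of not knowing the criterion]\label{prop:price}
\begin{enumerate}[label=(\roman*)]
\item Let $D>0$. No deterministic method satisfies
$\En\big((\norm{r_k})_k\big)\le D^2$ on all skew instances with $d_0\le D$.
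\item For Algorithm~1 with $\tau_k=1+k/2$, the best residuals so far,
$\beta_k=\min_{j\le k}\norm{r_j}$, satisfy $\En(\beta/2)\le d_0^2$ for every
maximal monotone $M$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Scaling the masses, we may take $D^2=5/2$. The strings
$(1,1,2,\infty,\dots)$ and $(1,1,3,6,\infty,\dots)$ both have $\Lambda=5/2$.
Run the construction of Theorem~\ref{thm:lower} for each, making the same
choices as long as possible. The first two answers depend only on $m_0$ and
$m_1$, so $Py_2\in E_2$ is the same in both runs.

For either string, the weights of Lemma~\ref{lem:dual}(ii) have $w_2>0$. The
assumed bound and \eqref{eq:duality} give
$\sum_kw_k\norm{r_k}^2\le D^2=\sum_kw_k/t_k$. This forces
$\norm{r_2}^2=1/t_2$, so $Py_2$ is the minimizer in Lemma~\ref{lem:floors}. By
\eqref{eq:Y}, its $e_1$ coordinate is $1-1/(2+m_2)$. This differs in the two
runs, a contradiction.

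(ii) By Lemma~\ref{lem:hardy} and \eqref{eq:half},
$\En(\beta)\le\sum_k(2k+1)\beta_k^2\le4d_0^2$.
\end{proof}

\section{Under a spectral floor the worst case is not linear}\label{sec:floor}

So far nonlinearity has cost nothing. This changes on the other side of the
phase transition of \cite{jsy}. For $0<s<1$, let $\mathcal M_s$ be the class
of maximal monotone operators with a zero $z$ such that
\begin{equation}\label{eq:floor}
\norm{r(y)}\ge s\norm{y-z}\qquad\text{for all }y .
\end{equation}
For a normal linear resolvent, this says that the spectrum has distance at
least $s$ from $1$. Define the optimal convergence factor
\[
\varrho(s)=\limsup_{K\to\infty}\Big(\inf_{\text{span methods}}\
\sup_{M\in\mathcal M_s,\ y_0\ne z}\frac{\norm{y_K-z}}{\norm{y_0-z}}\Big)^{1/K}.
\]
Define $\varrho_{\rm aff}(s)$ in the same way, with affine $M$ only.

\begin{theorem}[Separation]\label{thm:floor}
Let $\alpha=\arccos s$ and $\kappa=\pi/(2\pi-\alpha)$. For all $s\in(0,1)$,
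\[
\varrho_{\rm aff}(s)=\frac{\sin\kappa\alpha}{\sin\kappa(\pi-\alpha)} .
\]
As $s\to0$,
\[
\varrho_{\rm aff}(s)=1-\frac4{3\sqrt3}\,s+O(s^2),\qquad
\varrho(s)\ge1-\frac34\,s-O(s^2).
\]
Since $\frac34<\frac4{3\sqrt3}$, we have $\varrho(s)>\varrho_{\rm aff}(s)$ for
all sufficiently small $s$.
\end{theorem}

We use two published results. A closed set $X$ is \emph{$C$-spectral} for an
operator $G$ if it contains the spectrum and $\norm{f(G)}\le C\sup_X|f|$ for
all rational $f$ bounded on $X$.
\begin{enumerate}[label=(\alph*)]
\item If two closed disks of the Riemann sphere are $1$-spectral for $G$, then
their intersection is $(2+2/\sqrt3)$-spectral \cite{bbc}.
\item Let $X\not\ni0$ be a closed Jordan domain, and let $g$ be the Green's
function of its complement with pole at $\infty$. Then the minimum of
$\sup_X|p|$ over polynomials with $\deg p\le K$ and $p(0)=1$ is
$e^{-K(g(0)+o(1))}$; see \cite{dtt}.
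\end{enumerate}

\begin{proof}
\emph{Affine upper bound.} Write $r(y)=-G(y-z)$, so that $\norm{I-2G}\le1$. By
\eqref{eq:floor}, $G$ is injective with closed range. A contraction and its
adjoint have the same fixed vectors, so $G^*$ is injective too. Hence $G$ is
invertible and $\norm{G^{-1}}\le1/s$. Complexify. By von Neumann's inequality
and (a), the set
\[
X=\{\lambda:\ |\lambda-\tfrac12|\le\tfrac12,\ |\lambda|\ge s\}
\]
is $(2+2/\sqrt3)$-spectral for $G$. Since $X$ is symmetric about the real
axis, the polynomials in (b) can be taken real. Each defines a span method
with $y_K-z=p(G)(y_0-z)$. Therefore $\varrho_{\rm aff}\le e^{-g(0)}$.

\emph{Affine lower bound.} Let $\omega$ be the harmonic measure of the
complement of $X$, seen from $0$. Let $G$ be multiplication by $\lambda$ on
$L^2(\omega)$, regarded as a real Hilbert space, and let $y_0-z=1$. This
instance belongs to $\mathcal M_s$. A span method gives $y_K-z=p$ with
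$\deg p\le K$ and $p(0)=1$. The function $\log|p|-Kg$ is subharmonic off $X$,
including at $\infty$. With Jensen's inequality,
\[
\log\norm p_{L^2(\omega)}\ge\int\log|p|\,d\omega\ge-Kg(0).
\]

\emph{The Green's function.} The corners of $X$ are $se^{\pm i\alpha}$. The
map $\zeta=(\lambda-se^{-i\alpha})/(\lambda-se^{i\alpha})$ sends
$\lambda=s,\,0,\,\infty,\,1$ to the points of the unit circle with arguments
$\pi-\alpha$, $2\pi-2\alpha$, $2\pi$, $3\pi-2\alpha$. It sends the complement
of $X$ to the sector $\pi-\alpha<\arg\zeta<3\pi-2\alpha$. Rotate this sector
and raise to the power $\kappa$ to reach the upper half-plane. The points $0$
and $\infty$ go to $\zeta_0=e^{i\kappa(\pi-\alpha)}$ and
$\zeta_\infty=e^{i\kappa(\pi+\alpha)}$. Hence
\[
e^{-g(0)}=\Big|\frac{\zeta_0-\zeta_\infty}{\zeta_0-\overline{\zeta_\infty}}\Big|
=\frac{\sin\kappa\alpha}{\sin\kappa\pi}
=\frac{\sin\kappa\alpha}{\sin\kappa(\pi-\alpha)} .
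\]
Since $\alpha=\pi/2-s+O(s^3)$ and $\kappa=2/3+O(s)$, this equals
$1-\frac43\cot(\pi/3)\,s+O(s^2)$.

\emph{The nonlinear instance.} For small $h>0$ let $z\in\ell_2$ have
coordinates $z_j=(1-h)^j$, $j\ge0$. Write
$\clip(a;b)=\min\{\max\{a,0\},b\}$. Define $R$ on $\ell_2$ by shifting and
clipping:
\[
(Ry)_0=1,\qquad (Ry)_{j+1}=\clip(y_j;z_{j+1}),
\]
where subscripts denote coordinates. This map is nonexpansive and fixes $z$.
If $y$ is supported on the first $k$ coordinates, then $Ry$ is supported on
the first $k+1$. So the $K$th iterate of a span method started at $0$ is at
distance at least $(1-h)^K\norm z$ from $z$.

It remains to check \eqref{eq:floor}. For an arbitrary $y$, put $\xi=z-Ry$ and
$\nu=Ry-y=2r(y)$. Then $z-y=\xi+\nu$, $\xi_0=0$, and
\[
\xi_{j+1}=\clip(z_{j+1}-y_j;z_{j+1})=\clip(\xi_j+\nu_j-hz_j;z_{j+1}).
\]
Lemma~\ref{lem:queue} gives $\norm\xi\le(\frac3{8h}+C)\norm\nu$ with an
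absolute constant $C$. Therefore
\[
\norm{y-z}\le\Big(\frac3{4h}+2C+2\Big)\norm{r(y)} .
\]
Choose $h=\frac34s+O(s^2)$ so that the bracket equals $1/s$. Then
$M\in\mathcal M_s$ and $\varrho(s)\ge1-h$.
\end{proof}

\section{Discussion and open problems}

\textbf{What is now known.} When only the initial distance is constrained, the
worst-case behaviour of residual norms is governed by one inequality,
$\En\le d_0^2$. Its boundary points are realized by the skew instances of
Definition~\ref{def:instance}, and its supporting hyperplanes by Algorithm~1.
GMRES sequences respect all of these hyperplanes at once. The agreement
between linear and nonlinear problems is specific to this setting, since it
fails under a spectral floor.

\textbf{Open problems.}
(1)~\emph{The nonlinear factor.} Restarting \eqref{eq:halpern} every
$\lfloor e/s\rfloor$ steps gives $\varrho(s)\le e^{-s/e}$. So the limit points
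of $(1-\varrho(s))/s$ as $s\to0$ lie in $[1/e,3/4]$. Neither endpoint has been
optimized here, and the exact value is open.
(2)~\emph{The price of universality.} Can the factor two in
Proposition~\ref{prop:price}(ii) be replaced by $1+o(1)$ for profiles
concentrated at late steps?
(3)~\emph{Cheaper GMRES steps.} How many evaluations does an accurate step
need, and does Theorem~\ref{thm:exist} hold when $Z$ contains a ray?
(4)~\emph{Contractions.} What replaces the energy when $M$ is strongly
monotone?

\appendix
\section{A sequence lemma}

\begin{lemma}\label{lem:queue}
There are absolute constants $h_0,C>0$ with the following property. Let
$0<h\le h_0$, $z_j=(1-h)^j$ and $\nu\in\ell_2$. Define $\xi_0=0$ and
$\xi_{j+1}=\clip(\xi_j+\nu_j-hz_j;z_{j+1})$. Then
$\norm\xi\le(\frac3{8h}+C)\norm\nu$.
\end{lemma}
\begin{proof}
On $[0,1]$ let
\[
q(u)=1+\tfrac23u-\tfrac23u^2-\tfrac56u^3,\qquad Q(u)=\int_0^uq .
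\]
The function $q$ is concave, so $q\ge q(1)=\frac16$. Expanding gives
\begin{equation}\label{eq:poly}
(1-u)q+2Q-q^2-\tfrac{16}9u^2
=\tfrac1{36}u(1-u)\big(12-44u+26u^2+65u^3+25u^4\big)\ge0 .
\end{equation}
The last factor is nonnegative because $7+26u^2\ge26u$ and $5+65u^3\ge18u$,
both by the AM--GM inequality.

On the convex cone $\{0\le\xi\le\psi,\ \psi>0\}$ define
$W(\xi,\psi)=\frac9{16}\psi^2Q(\xi/\psi)\ge0$. This function is homogeneous of
degree two, so its second derivatives are bounded. Put $W_j=W(\xi_j,z_j)$. We
claim that
\begin{equation}\label{eq:storage}
W_{j+1}-W_j+h\xi_j^2\le\Big(\frac9{64h}+C'\Big)\nu_j^2
\end{equation}
for small $h$ and an absolute constant $C'$. Write $\xi,\psi,\nu$ for
$\xi_j,z_j,\nu_j$, and let $u=\xi/\psi$.

If the clipping acts from below, then $W_{j+1}=0$ and
$W_j\ge\frac3{32}\xi^2$. So \eqref{eq:storage} holds for $h\le\frac3{32}$. If
it acts from above, then $\nu>\psi-\xi\ge0$. Replacing $\nu$ by $\psi-\xi$
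leaves $\xi_{j+1}$ unchanged and lowers the right side. We may therefore
assume that $(\xi,\psi)$ moves by $(\nu-h\psi,-h\psi)$. Taylor's theorem and
\eqref{eq:poly} give
\begin{align*}
W_{j+1}-W_j+h\xi^2
&\le\tfrac9{16}\Big[\psi q\nu-h\psi^2\big((1-u)q+2Q-\tfrac{16}9u^2\big)\Big]
+C_1(\nu^2+h^2\psi^2)\\
&\le\tfrac9{16}\Big[\psi q\nu-h(1-64C_1h)\psi^2q^2\Big]+C_1\nu^2\\
&\le\Big(\frac9{64h(1-64C_1h)}+C_1\Big)\nu^2 ,
\end{align*}
where the second line also uses $q\ge\frac16$. This proves
\eqref{eq:storage}. Summing over $j$, with $W_0=0$, gives
$h\norm\xi^2\le(\frac9{64h}+C')\norm\nu^2$, and the lemma follows.
\end{proof}

\end{document}
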